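# A short proof of stability for set optimization problems with the upper set less relation

Claude

*Autonomous unpublished manuscript*

**Keywords:** *set optimization, upper set less relation, Painlevé–Kuratowski convergence, external stability, internal stability*

## ABSTRACT

This note gives a short, self-contained proof of the external stability theorem of Day, Duong and Doanh (2025). Suppose that the constraint sets converge in the Painlevé–Kuratowski sense and that the objectives converge uniformly, in the cone-Hausdorff sense, to a compact-valued and Hausdorff cone-continuous map. Then cluster points of weakly efficient solutions are weakly efficient. If the limit objective is also strictly cone-quasiconnected, cluster points of efficient solutions are efficient. The proof is one chain of set inequalities, which would otherwise close into a cycle and place a compact set strictly below itself. The companion theorem on internal stability, for cone-closed values, a compact constraint set and perturbed problems with the domination property, follows from a second chain.

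## 1. INTRODUCTION

The data of an optimization problem are seldom known exactly, so one needs to know how solutions behave under approximation. External stability means that limits of solutions of the perturbed problems solve the original problem. Internal stability means that solutions of the original problem can be recovered as such limits.

When the objective is set-valued, solutions can be defined by comparing its values through a set order relation. This approach goes back to Kuroiwa (1998), and further relations were introduced by Jahn and Ha (2011).

Gutiérrez et al. (2016) and Karuna and Lalitha (2019) studied stability under perturbations of the constraint set. Han (2022) perturbed the objective as well and used cone-quasiconnectedness to treat efficient solutions. Order-based notions of variational convergence were developed by Geoffroy (2019) and Larrouy (2025). A further tool is the nonlinear scalarization of sets (Hernández & Rodríguez-Marín, 2007), for which Han (2026) gives recent stability estimates. The closest work is that of Day et al. (2025), who treat simultaneous perturbations for the upper set less relation. Their main result, Theorem 1, rests on four lemmas: a characterization of weak efficiency, a convergence lemma for $F_n(x_n)$, a persistence lemma for strict inequalities, and a quoted result identifying weakly efficient with efficient solutions.

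This note proves that theorem with two elementary facts about compact sets in place of the four lemmas. The convergence of the constraint sets is understood as two-sided, which is what the original proof uses and what Example 1 shows to be needed. The theorems belong to Day et al. (2025). The contribution here is the shorter argument, which also avoids a step of the original proof that its hypotheses do not justify (Remark 2).

## 2. RESEARCH METHODS

Every approximation error is written as a translation by one interior vector of the ordering cone. Each continuity or convergence hypothesis then becomes a strict inequality between sets, and transitivity does the rest. Order intervals are a familiar choice of neighborhoods in vector optimization, and the chain obtained is a set version of the classical proof that limits of minimizers are minimizers (see Dal Maso, 1993). No result from the literature on set optimization is used in the proofs.

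## 3. RESULTS AND DISCUSSION

Let $\mathbb X$ and $\mathbb Y$ be real normed spaces, and let $C\subseteq\mathbb Y$ be a closed, convex, pointed cone. We take $\mathbb Y\ne\{0\}$, so that $0\notin\operatorname{int}C$. (If $\mathbb Y=\{0\}$, every feasible point is a solution and the results are trivial.) For nonempty $P,Q\subseteq\mathbb Y$, write

$$P\preceq Q\iff P\subseteq Q-C,\qquad P\prec Q\iff P\subseteq Q-\operatorname{int}C .$$

Both relations are preserved when $P$ and $Q$ are translated by the same vector, and $\prec$ implies $\preceq$. Since $C+C\subseteq C$ and $C+\operatorname{int}C\subseteq\operatorname{int}C$, the relation $\preceq$ is transitive, and a chain with at least one strict link gives a strict inequality.

Let $X$ and $X_n$ be nonempty subsets of a set $A\subseteq\mathbb X$, and let $F,F_n:A\rightrightarrows\mathbb Y$ have nonempty values. We consider the problems

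$$(\mathrm{SOP})\quad\min_{x\in X}F(x),\qquad\qquad(\mathrm{SOP})^n\quad\min_{x\in X_n}F_n(x).$$

**Definition 1.** A point $x\in X$ is *efficient* if $y\in X$ and $F(y)\preceq F(x)$ imply $F(x)\preceq F(y)$. It is *weakly efficient* if the same implication holds with $\prec$ in both places. These points form the sets $\operatorname{Eff}(F,X)$ and $\operatorname{WEff}(F,X)$. We also put

$$[x]_F=\{y\in X: F(y)\preceq F(x)\text{ and }F(x)\preceq F(y)\}.$$

**Definition 2.** For sets $S_n\subseteq\mathbb X$, the set $\operatorname{Li}S_n$ consists of the limits of sequences with $x_n\in S_n$ for all large $n$. The set $\operatorname{Ls}S_n$ consists of such limits taken along subsequences of indices. *Painlevé–Kuratowski convergence*, written $X_n\xrightarrow{K}X$, means $\operatorname{Ls}X_n\subseteq X\subseteq\operatorname{Li}X_n$.

**Definition 3.** In each item, the condition is required for every neighborhood $V$ of $0$ in $\mathbb Y$.

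(a) $F$ is *H-$C$-usc* at $x$ if $F(u)\subseteq F(x)+V-C$ for all $u\in A$ near $x$.

(b) $F$ is *H-$C$-lsc* at $x$ if $F(x)\subseteq F(u)+V-C$ for all $u\in A$ near $x$.

(c) $F_n\xrightarrow{HC}F$ on $A$ if, for all large $n$,
$$F_n(u)\subseteq F(u)+V-C\quad\text{and}\quad F(u)\subseteq F_n(u)+V-C\qquad\text{for all }u\in A.$$

The map $F$ is *H-$C$-continuous on $X$* if (a) and (b) hold at every $x\in X$.

**Definition 4.** (Han, 2022, in the form used by Day et al., 2025) Let $X$ be arcwise connected. The map $F$ is *$C$-strictly quasiconnected* on $X$ if, whenever $u,v\in X$ are distinct, $F(u)\preceq Q$ and $F(v)\preceq Q$, there is a continuous path $\gamma:[0,1]\to X$ from $u$ to $v$ with $F(\gamma(t))\prec Q$ for all $t\in(0,1)$.

### External stability

The two facts we need are known. Up to the sign of the cone, they appear in scalarized form in Han (2026, Lemmas 2.2 and 2.3). Direct proofs are included.

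**Lemma 1.** *Let $K\subseteq\mathbb Y$ be nonempty and compact.*

*(a) If $K\prec Q$, then $K+e\prec Q$ for some $e\in\operatorname{int}C$.*

*(b) The relation $K\prec K$ is impossible.*

*Proof.* (a) The compact set $K$ lies in the open set $Q-\operatorname{int}C$, hence so does $K+e$ for every $e$ of small enough norm. The set $\operatorname{int}C$ is nonempty because $K\prec Q$, so it contains vectors of arbitrarily small norm.

(b) If $K\prec K$, compactness gives a finite set $S\subseteq K$ with $K\subseteq S-\operatorname{int}C$. Let $s$ be maximal in $S$ for the partial order induced by $C$. Some $s'\in S$ satisfies $s'-s\in\operatorname{int}C$. Maximality forces $s'=s$, contrary to $0\notin\operatorname{int}C$. ∎

**Theorem 1.** (Day et al., 2025, Theorem 1) *Assume that*

*(i) $F$ is H-$C$-continuous and compact-valued on $X$;*

*(ii) $X_n\xrightarrow{K}X$, and $F_n\xrightarrow{HC}F$ on $A$.*

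*Then*
$$\operatorname{Ls}\operatorname{WEff}(F_n,X_n)\subseteq\operatorname{WEff}(F,X).$$
*If in addition $X$ is arcwise connected and $F$ is $C$-strictly quasiconnected on $X$, then*
$$\operatorname{Ls}\operatorname{Eff}(F_n,X_n)\subseteq\operatorname{Eff}(F,X).$$

*Proof.* Let $x_n\to x$ along a subsequence of indices, where each $x_n$ is efficient or weakly efficient for $(\mathrm{SOP})^n$. Then $x\in X$ by (ii). We claim that

$$\text{no }y\in X\text{ satisfies }F(y)\prec F(x).\tag{1}$$

Suppose that some $y$ does. Choose $y_n\in X_n$ with $y_n\to y$ and, by Lemma 1(a), choose $e\in\operatorname{int}C$ with $F(y)+4e\prec F(x)$. The set $V=e-\operatorname{int}C$ is a neighborhood of $0$, and $P\subseteq Q+V-C$ implies $P\prec Q+e$. Definition 3 with this $V$ therefore gives, for large $n$ in the subsequence,

$$F_n(y_n)\prec F(y_n)+e\prec F(y)+2e\prec F(x)-2e\prec F(x_n)-e\prec F_n(x_n).\tag{2}$$

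The first and last links come from $F_n\xrightarrow{HC}F$. The second is upper semicontinuity at $y$, the third is the choice of $e$, and the fourth is lower semicontinuity at $x$.

By (2), either kind of efficiency of $x_n$ yields $F_n(x_n)\preceq F_n(y_n)$. This closes (2) into a cycle. Going once around it from the compact set $K=F(y)+2e$ gives $K\prec K$, contrary to Lemma 1(b). Thus (1) holds, and so $x\in\operatorname{WEff}(F,X)$.

Now let $F$ be $C$-strictly quasiconnected, and let $y\in X$ satisfy $F(y)\preceq F(x)$. If $y\ne x$, Definition 4 with $Q=F(x)$ gives $F(\gamma(1/2))\prec F(x)$, contrary to (1). Hence $y=x$, and so $x\in\operatorname{Eff}(F,X)$. ∎

**Remark 1.** The proof selects no points from the perturbed values and extracts no subsequences in $\mathbb Y$. Compactness is used only through Lemma 1, for the single value $F(y)$. A proof by scalarization would also need to introduce a functional, characterize the order through it, and prove its stability under perturbation. Chain (2) makes those three steps unnecessary. The last paragraph of the proof is the usual argument for passing from weak efficiency to efficiency, and it replaces the result that Day et al. quote from Han (2022).

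**Remark 2.** The original proof passes from $F_n(y_n)\prec F_n(x_n)$ to $x_n\notin\operatorname{WEff}(F_n,X_n)$. The characterization invoked there requires $F_n(x_n)-C$ to be closed and proper, whereas the theorem assumes compact values only for $F$.

For instance, take $\mathbb Y=\mathbb R$, $C=\mathbb R_+$, $X_n=X=[0,1]$, $F\equiv[-1,0]$ and $F_n\equiv(-1,0)$. Assumptions (i) and (ii) hold and every feasible point is weakly efficient for $(\mathrm{SOP})^n$, yet $F_n(u)\prec F_n(v)$ for all $u,v$. The proof above is unaffected, because its contradiction is reached at a value of $F$.

**Example 1.** In the text of Day et al. (2025) available to me, assumption (ii) carries the symbol for upper convergence, while the proof also uses $X\subseteq\operatorname{Li}X_n$. This inclusion cannot be omitted. Let $\mathbb X=\mathbb Y=\mathbb R$, $C=\mathbb R_+$, $F_n(u)=F(u)=\{u\}$, $X=[0,1]$ and $X_n=\{1\}$. All the other assumptions hold, but both solution sets equal $\{1\}$ for every perturbed problem and $\{0\}$ for the limit problem. The same example shows that the inclusion is needed in Theorem 2.

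### Internal stability

**Definition 5.** The problem $(\mathrm{SOP})^n$ has the *domination property* if, for each $u\in X_n$, some $z\in\operatorname{Eff}(F_n,X_n)$ satisfies $F_n(z)\preceq F_n(u)$.

Theorem 2 of Day et al. (2025) asserts that one of two alternatives holds. The statement below is their second alternative, which always holds. The points $z_n$ are chosen as in their proof, and one chain replaces their auxiliary lemmas.

**Theorem 2.** *Assume that*

*(i) $F$ is H-$C$-continuous on $X$, and $F(x)-C$ is closed for each $x\in X$;*

*(ii) $X$ is compact, $X\subseteq\operatorname{Li}X_n$, and $\sup_{u\in X_n}\operatorname{dist}(u,X)\to0$;*

*(iii) $F_n\xrightarrow{HC}F$ on $A$;*

*(iv) each $(\mathrm{SOP})^n$ has the domination property.*

*Then, for every $x\in\operatorname{Eff}(F,X)$, there is a sequence $z_n\in\operatorname{Eff}(F_n,X_n)$ with a subsequence converging to a point of $[x]_F$.*

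*Proof.* Choose $x_n\in X_n$ with $x_n\to x$, and then $z_n\in\operatorname{Eff}(F_n,X_n)$ with $F_n(z_n)\preceq F_n(x_n)$. Since $\operatorname{dist}(z_n,X)\to0$ and $X$ is compact, a subsequence of $(z_n)$ converges to some $z\in X$. Let $V$ be any ball centered at $0$. For large $n$ in this subsequence, Definition 3 and the choice of $z_n$ give

$$
\begin{aligned}
F(z)&\subseteq F(z_n)+V-C\subseteq F_n(z_n)+2V-C\subseteq F_n(x_n)+2V-C\\
&\subseteq F(x_n)+3V-C\subseteq F(x)+4V-C .
\end{aligned}
$$

As $V$ is arbitrary and $F(x)-C$ is closed, $F(z)\preceq F(x)$. Efficiency of $x$ gives the reverse inequality, so $z\in[x]_F$. ∎

## 4. CONCLUSION

Both inclusions in the external stability theorem of Day et al. (2025) follow from chain (2) and two facts about compact sets: a strict inequality survives a small translation, and no nonempty compact set is strictly below itself. Their internal stability theorem follows from one further chain.

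I know of no simpler proof of Theorem 1. My detailed comparison is limited to Day et al. (2025) and the scalarization lemmas collected by Han (2026). The other works are cited from memory or as reported in the literature, and no priority is claimed for the individual ingredients.
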